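# On the error bounds of particle filters with adaptive number of particles: a proof by contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Elvira, Míguez and Djurić (2019) that the error of a block-adaptive particle filter (PF) is governed by the current number of particles, while errors from earlier blocks are forgotten exponentially fast. The usual proof of such bounds first establishes a stability theorem for the optimal filter and then applies it to each term of a telescoping sum. We change the distance instead, and compare two random measures after their least favourable reweighting by a function of bounded ratio. In this distance the optimal filter is a strict contraction, and sampling $M$ particles still costs $O(M^{-1/2})$. The theorem then follows from a scalar recursion, with better constants. The only result quoted is the error bound for a mean of bounded i.i.d. variables. We also derive the second theorem of the same paper, on fictitious observations, by symmetry.

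## 1 Introduction

A state-space model describes a hidden Markov signal that is seen through noisy observations. Particle filters (Gordon et al. 1993) approximate the posterior law of the signal by a weighted random sample, renewed at each time step. The sample size determines both cost and accuracy, so it is natural to adjust it while the filter runs. For this to be useful, a filter that has been run with few particles must recover once it is given more.

### 1.1 Error bounds with a time-varying number of particles

Building on their online assessment method (Elvira et al. 2017), Elvira et al. (2019) study PFs that use $M_n$ particles throughout the $n$th block of $W_n$ time steps. Let $e_n$ be the $L_p$ error at the end of that block, maximized over test functions bounded by one. Their main result, Theorem 1, states that

$$
e_n<\frac{mC}{\gamma^{2m-1}\varepsilon_m^{3}\sqrt{M_n}}
+\frac{2\,(1-\gamma^{m-1}\varepsilon_m^{2})^{\lfloor W_n/m\rfloor}}{\gamma^{m}\varepsilon_m}\,e_{n-1}.
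\tag{1.1}
$$

Here $\gamma$ is a lower bound on the likelihoods, $\varepsilon_m$ is the $m$-step mixing constant of the signal, and $C$ does not depend on $n$, $M_n$ or $W_n$. Their proof takes its key stability estimate from Propositions 4.3.3 and 4.3.7 of Del Moral (2004).

### 1.2 Some background

Two arguments are standard. The first is an induction on time in the distance $d$ of (2.1) below; see Rebeschini and van Handel (2015, Section 1.1). It takes a few lines, but each Bayes update multiplies the error bound by $2/\gamma$, so the bound grows exponentially.

The second gives time-uniform bounds and goes back to Del Moral and Guionnet (2001). It writes the error as a telescoping sum of sampling errors, each carried to the final time by the optimal filter, and controls the terms by a stability theorem. That theorem is proved through the ergodicity of the signal conditioned on future observations (Del Moral 2004; van Handel 2008), or through Hilbert's projective metric (Le Gland and Oudjane 2004). Van Handel (2009, Section 1.2) and Del Moral and Gerber (2026, Section 1.4) review this approach.

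The familiar distances do not allow the first argument to do the work of the second. The filter contracts Hilbert's metric, but in that metric an empirical measure is infinitely far from a measure with a density. Sampling errors are small in $d$, but the filter may expand $d$.

### 1.3 Contributions

We exhibit a distance with both properties (Definition 1). With it, the elementary induction proves (1.1). No stability theorem, conditioned signal or projective metric is needed, and sampling errors are not followed individually to the end of the block. When $m=1$, the argument reduces to the recursion

$$
D_t\le(1-\varepsilon_1)\,D_{t-1}+\frac{2c_p}{\gamma\varepsilon_1\sqrt{M_n}}
$$

for the error $D_t$ in the new distance, where $c_p$ depends only on $p$. We treat every $m\ge1$ and $p\ge1$, and obtain (1.1) with $C=2c_p$.

The individual estimates are of classical type. Lemma 1 is the bound used in the first argument above. Identity (3.5) is the usual factorization of a Feynman–Kac map (Del Moral 2004). The oscillation bound in Lemma 2 is a Doeblin-type estimate, of which Hopf (1963) gave a sharp form. The step we have not seen elsewhere is to take a supremum over reweightings, which makes the induction close.

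### 1.4 Organization of the paper

Section 2 describes the model and the algorithm. Section 3 introduces the distance and states the error bound. Section 4 deals with fictitious observations, and Section 5 concludes. The two theorems are proved in Appendices A and B.

## 2 Background

### 2.1 State-space models and particle filtering

The signal is a Markov chain on $\mathcal X\subseteq\mathbb R^{d_x}$ with initial law $\pi_0$ and kernels $\kappa_t(dx'|x)$, $t\ge1$. The observations $y_1,y_2,\dots$ are fixed, and $g_t(x)$ is the likelihood of the state $x$ given $y_t$.

All functions on $\mathcal X$ are bounded, Borel and non-random. We write $(f,\alpha)=\int f\,d\alpha$ and $\kappa_tf(x)=\int f(x')\kappa_t(dx'|x)$, and define the measure $\kappa_t\alpha$ by $(f,\kappa_t\alpha)=(\kappa_tf,\alpha)$.

A *weight* is a function $h$ with $\inf h>0$. It acts on probability measures by

$$
(f,h\cdot\alpha)=\frac{(fh,\alpha)}{(h,\alpha)},
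$$

so that $h\cdot(g\cdot\alpha)=(gh)\cdot\alpha$. The likelihoods will be weights by Assumption 2 below. The optimal filter is

$$
\pi_t=\Psi_t\pi_{t-1},\qquad\text{where}\quad \Psi_t\alpha=g_t\cdot(\kappa_t\alpha).
$$

Fix $p\in[1,\infty)$. For random probability measures $\alpha,\beta$, let

$$
d(\alpha,\beta)=\sup_{|f|\le1}\big\|(f,\alpha)-(f,\beta)\big\|_p .
\tag{2.1}
$$

### 2.2 Block-adaptive selection of the number of particles

The $n$th block consists of the times $t_{n-1}<t\le t_n=t_{n-1}+W_n$. The filter starts from $\hat\pi_0=\pi_0$. At a time $t$ in the $n$th block, it draws $M_n$ points independently from $\hat\pi_{t-1}$, moves each one independently with $\kappa_t$, and weights the results by $g_t$. Thus, given the history of the algorithm up to the resampling from $\hat\pi_{t-1}$, the new particles are i.i.d. with law $\kappa_t\hat\pi_{t-1}$. If $\hat\xi_t$ denotes their empirical measure, then

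$$
\hat\pi_t=g_t\cdot\hat\xi_t .
$$

This is the measure that Elvira et al. (2019) denote by $\pi_t^{M_n}$, and $e_n=d(\hat\pi_{t_n},\pi_{t_n})$.

The integers $M_n,W_n\ge1$ are chosen at time $t_{n-1}$, before resampling, by any rule. If the rule makes them random, a bound such as (1.1) has to be read conditionally. We therefore fix $n\ge1$ and take all expectations given the values of $(t_{n-1},W_n,M_n)$. These are known when the block starts, so the sampling property above is unaffected. For a deterministic schedule the conditioning is void. Remark 1 gives an unconditional version.

If $\bar Z$ is the mean of $M$ i.i.d. variables with values in $[-1,1]$, then $\mathbb P(\sqrt M\,|\bar Z-\mathbb E\bar Z|\ge z)\le2e^{-z^2/2}$ for $z>0$ (Hoeffding 1963). Integrating gives $\|\bar Z-\mathbb E\bar Z\|_p\le c_p/\sqrt M$, where $c_p^p=2p\int_0^\infty z^{p-1}e^{-z^2/2}dz$. Applied conditionally on the history, this yields

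$$
d(\hat\xi_t,\kappa_t\hat\pi_{t-1})\le\frac{c_p}{\sqrt{M_n}},\qquad t_{n-1}<t\le t_n .
\tag{2.2}
$$

## 3 Error bounds for block-adaptive particle filters

### 3.1 Notation and assumptions

For $0\le s\le t$, let $\kappa_{t|s}$ be the transition kernel of the signal from time $s$ to time $t$, and put

$$
\Psi_{t|s}=\Psi_t\circ\cdots\circ\Psi_{s+1},\qquad Q_tf=\kappa_t(g_tf),\qquad Q_{s,t}=Q_{s+1}\cdots Q_t .
$$

Empty products are the identity. Since normalizing constants cancel,

$$
(f,\Psi_{t|s}\alpha)=\frac{(Q_{s,t}f,\alpha)}{(Q_{s,t}1,\alpha)} .
\tag{3.1}
$$

We use the hypotheses of Elvira et al. (2019), except that mixing is required for only one value of $m$.

**Assumption 1 (Mixing kernel).** There are an integer $m\ge1$ and a constant $\varepsilon_m\in(0,1)$ such that $\kappa_{s+m|s}(S|x)\ge\varepsilon_m\,\kappa_{s+m|s}(S|x')$ for all $s\ge0$, all $x,x'\in\mathcal X$ and all Borel sets $S$.

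**Assumption 2 (Bounds).** There is $\gamma>0$ such that $\gamma\le g_t\le1$ for all $t\ge1$.

Set $\delta=\gamma^{m-1}\varepsilon_m\in(0,1)$. For $\phi\ge0$, bounding the first $m-1$ likelihoods gives

$$
\gamma^{m-1}\kappa_{s+m|s}(g_{s+m}\phi)\le Q_{s,s+m}\phi\le\kappa_{s+m|s}(g_{s+m}\phi).
$$

Hence, by Assumption 1,

$$
Q_{s,s+m}\phi(x)\ge\delta\,Q_{s,s+m}\phi(x')\qquad\text{for all }\phi\ge0\text{ and }x,x'\in\mathcal X .
\tag{3.2}
$$

### 3.2 A contracting distance

Write $r(h)=\inf h/\sup h$ for a weight $h$.

**Lemma 1.** *For every weight $h$ and all random probability measures $\alpha,\beta$,*

$$
d(h\cdot\alpha,h\cdot\beta)\le\frac{2}{r(h)}\,d(\alpha,\beta).
$$

***Proof:*** Scale $h$ so that $\sup h=1$. For $|f|\le1$,

$$
(f,h\cdot\alpha)-(f,h\cdot\beta)=\frac{(fh,\alpha-\beta)-(f,h\cdot\beta)\,(h,\alpha-\beta)}{(h,\alpha)} .
$$

Take $L_p$ norms, using $|(f,h\cdot\beta)|\le1$ and $(h,\alpha)\ge r(h)$. ∎

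To avoid paying this factor at every time step, we build the reweighting into the distance.

**Definition 1.** Let $\mathcal H_t$ be the set of weights $h$ such that $r(Q_{s,t}h)\ge\delta$ for all $0\le s\le t$, and let

$$
d_t(\alpha,\beta)=\sup_{h\in\mathcal H_t}d(h\cdot\alpha,h\cdot\beta).
$$

By (3.2), the condition on $Q_{s,t}h$ holds automatically when $t-s\ge m$. For $m=1$, therefore, $\mathcal H_t$ is simply the set of weights with $r(h)\ge\varepsilon_1$.

For any $m$, we have $1\in\mathcal H_t$, because $\delta\le\gamma^{m-1}\le Q_{s,t}1\le1$ when $t-s<m$. Also, $r(h)\ge\delta$ for $h\in\mathcal H_t$ (take $s=t$). Lemma 1 then gives

$$
d\le d_t\le\frac2\delta\,d .
\tag{3.3}
$$

The distance $d_t$ inherits the triangle inequality from $d$.

**Lemma 2.** *For $0\le s\le t$ and all random probability measures $\alpha,\beta$,*

$$
d_t(\Psi_{t|s}\alpha,\Psi_{t|s}\beta)\le d_s(\alpha,\beta).
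\tag{3.4}
$$

*If $t-s=m$, the right-hand side can be multiplied by $1-\delta$.*

***Proof:*** Fix $h\in\mathcal H_t$ and $|f|\le1$, and put $k=Q_{s,t}h$ and $u=Q_{s,t}(fh)/k$. Then $k\in\mathcal H_s$ by Definition 1, and $|u|\le1$. By (3.1),

$$
(f,h\cdot\Psi_{t|s}\alpha)=\frac{(Q_{s,t}(fh),\alpha)}{(Q_{s,t}h,\alpha)}=(u,k\cdot\alpha),
\tag{3.5}
$$

and likewise for $\beta$. This proves (3.4).

Now let $t-s=m$. Given any two points, label them $x,x'$ so that $k(x)\le k(x')$. Applying (3.2) to $\phi=(1\pm f)h$ gives

$$
k(x)\big(1\pm u(x)\big)\ge\delta\,k(x')\big(1\pm u(x')\big)\ge\delta\,k(x)\big(1\pm u(x')\big).
$$

Thus $|u(x)-\delta u(x')|\le1-\delta$, and so $|u(x)-u(x')|\le2(1-\delta)$. It follows that $u=c+(1-\delta)v$ with $c$ constant and $|v|\le1$. The constant cancels in $(u,k\cdot\alpha)-(u,k\cdot\beta)$, whose $L_p$ norm is therefore at most $(1-\delta)\,d_s(\alpha,\beta)$. ∎

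### 3.3 Error bounds

**Theorem 1.** *Under Assumptions 1 and 2, for every $p\ge1$ and $n\ge1$, the errors $e_n=d(\hat\pi_{t_n},\pi_{t_n})$ of the block-adaptive PF satisfy*

$$
e_n\le\frac{2mc_p}{\gamma^{2m-1}\varepsilon_m^{2}\sqrt{M_n}}
+\frac{2\,(1-\gamma^{m-1}\varepsilon_m)^{\lfloor W_n/m\rfloor}}{\gamma^{m-1}\varepsilon_m}\,e_{n-1}.
\tag{3.6}
$$

*In particular, (1.1) holds with $C=2c_p$.*

The proof is given in Appendix A.

**Remark 1.** Suppose that the block lengths are deterministic and only the numbers of particles are adapted. Then (2.2) holds without conditioning if $M_n^{-1/2}$ is replaced by $\|M_n^{-1/2}\|_p$. The number of particles enters the proof only through (2.2), so (3.6) holds for the unconditional errors with the same replacement.

**Remark 2.** The functions $k$, $u$ and $v$ in Lemma 2 do not depend on $\alpha$ or $\beta$, so every supremum stays outside the $L_p$ norm. This matters, because the pathwise supremum $\sup_{|f|\le1}|(f,\alpha-\beta)|$ equals $2$ when $\alpha$ is atomic and $\beta$ has a density. Appendix A of Elvira et al. (2019) passes through such pathwise suprema before applying a Monte Carlo bound for a single test function. The present proof avoids that step.

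## 4 Analysis of the fictitious observations

The adaptation rule of Elvira et al. (2019) ranks each observation among simulated ones. Let the scalar observation $Y_t$ have density $p_t$. Let the fictitious observations $\tilde Y^{(1)},\dots,\tilde Y^{(K)}$ be i.i.d., independent of $Y_t$, with density $\hat p_t$ and distribution function $\hat F_t$. When $\hat p_t$ is computed by a PF, all of this is conditional on the particles and the past observations. The rank statistic is

$$
\hat A_{K,t}=\#\{k:\tilde Y^{(k)}<Y_t\}.
$$

The following is Theorem 2 of that paper.

**Theorem 2.** *If $\hat A_{K,t}$ is uniform on $\{0,\dots,K\}$, then*

$$
\int\hat F_t(y)^n\,p_t(y)\,dy=\frac1{n+1},\qquad n=0,\dots,K .
$$

The original proof uses a downward induction and an identity for alternating binomial sums. The proof in Appendix B uses only symmetry. We claim no novelty for the idea. It reverses the familiar symmetry argument for the billiard-table problem of Bayes (1763), and the version with all $K$ at once is classical (Murray 1930).

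## 5 Summary and conclusions

We have reproved both theorems of Elvira et al. (2019).

(a) When errors are measured after the least favourable admissible reweighting, a filter step does not increase them, and $m$ steps multiply them by at most $1-\gamma^{m-1}\varepsilon_m$. A sampling step adds $O(M_n^{-1/2})$. The block-adaptive bound follows by induction. It improves on (1.1) by one power of $\varepsilon_m$ in both the Monte Carlo term and the forgetting rate.

(b) A uniform rank makes all orderings of the actual and fictitious observations equally likely. The moment identities are probabilities of events determined by that ordering.

## Appendix A. Proof of Theorem 1

Put $\tau=t_{n-1}$, $D_t=d_t(\hat\pi_t,\pi_t)$ and $\eta=2c_p/(\gamma\delta\sqrt{M_n})$.

Let $\tau<t\le t_n$. For $h\in\mathcal H_t$ we have $r(g_th)\ge\gamma\delta$, so Lemma 1 and (2.2) give

$$
d_t(\hat\pi_t,\Psi_t\hat\pi_{t-1})
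=\sup_{h\in\mathcal H_t}d\big((g_th)\cdot\hat\xi_t,\ (g_th)\cdot(\kappa_t\hat\pi_{t-1})\big)\le\eta .
$$

By the triangle inequality and (3.4), $d_t(\hat\pi_t,\Psi_t\beta)\le\eta+d_{t-1}(\hat\pi_{t-1},\beta)$ for every random probability measure $\beta$. Applying this at most $m$ times, we obtain

$$
d_t(\hat\pi_t,\Psi_{t|s}\hat\pi_s)\le m\eta\qquad\text{whenever }\tau\le s\le t\le t_n\text{ and }t-s\le m .
$$

Since $\pi_t=\Psi_{t|s}\pi_s$, the triangle inequality and Lemma 2, with $s=\max(\tau,t-m)$, yield

$$
D_t\le
\begin{cases}
m\eta+D_\tau, & 0\le t-\tau<m,\\[2pt]
m\eta+(1-\delta)D_{t-m}, & t-\tau\ge m .
\end{cases}
$$

Because $m\eta+(1-\delta)\,m\eta/\delta=m\eta/\delta$, induction on $t$ gives

$$
D_t\le\frac{m\eta}{\delta}+(1-\delta)^{\lfloor(t-\tau)/m\rfloor}D_\tau,\qquad\tau\le t\le t_n .
$$

Take $t=t_n$. By (3.3), $e_n\le D_{t_n}$ and $D_\tau\le2e_{n-1}/\delta$. Substituting $\delta=\gamma^{m-1}\varepsilon_m$ gives (3.6), which implies (1.1) because $\varepsilon_m<1$ and $\gamma\le1$. ∎

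## Appendix B. Proof of Theorem 2

The $K+1$ variables are independent and have densities, so ties have probability zero. Permuting the fictitious observations changes neither the joint law nor $\hat A_{K,t}$. Hence the $K!$ orderings with a given value of $\hat A_{K,t}$ are equally likely. If $\hat A_{K,t}$ is uniform, all $(K+1)!$ orderings are therefore equally likely.

Each of $Y_t,\tilde Y^{(1)},\dots,\tilde Y^{(n)}$ then has the same chance of being the largest of these $n+1$ variables. Conditioning on $Y_t$,

$$
\frac1{n+1}=\mathbb P\big(\tilde Y^{(1)}<Y_t,\dots,\tilde Y^{(n)}<Y_t\big)=\int\hat F_t(y)^n\,p_t(y)\,dy . \qquad ∎
$$

## References

Bayes T (1763) An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions* 53:370–418

Del Moral P (2004) *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer

Del Moral P, Gerber M (2026) A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587

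Del Moral P, Guionnet A (2001) On the stability of interacting processes with applications to filtering and genetic algorithms. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 37:155–194

Elvira V, Míguez J, Djurić PM (2017) Adapting the number of particles in sequential Monte Carlo methods through an online scheme for convergence assessment. *IEEE Transactions on Signal Processing* 65:1781–1794

Elvira V, Míguez J, Djurić PM (2019) On the performance of particle filters with adaptive number of particles. arXiv:1911.01383

Gordon NJ, Salmond DJ, Smith AFM (1993) Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F* 140:107–113

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30

Hopf E (1963) An inequality for positive linear integral operators. *Journal of Mathematics and Mechanics* 12:683–692

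Le Gland F, Oudjane N (2004) Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Annals of Applied Probability* 14:144–187

Murray FH (1930) Note on a scholium of Bayes. *Bulletin of the American Mathematical Society* 36:129–132

Rebeschini P, van Handel R (2015) Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability* 25:2809–2866

van Handel R (2008) *Hidden Markov Models*. Lecture notes, Princeton University

van Handel R (2009) Uniform time average consistency of Monte Carlo particle filters. *Stochastic Processes and their Applications* 119. arXiv:0812.0350
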